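# Optimal Policies and Planning Width: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The small width of many planning domains has been explained by a theorem of Bonet and Geffner: if the min-cost states of a set of atom tuples form a closed envelope of an optimal policy, then the size of the tuples bounds the width. Their proof goes through a modified cost function, two further kinds of envelopes, and five intermediate results. We give a proof of a few lines that uses only the definitions and the fact that prefixes of shortest paths are shortest. It applies to every envelope whose states the policy reaches, and for solvable problems that need at least two steps, the best bound of this form is exactly the width. This covers closed envelopes as Bonet and Geffner describe and use them, namely as unions of goal-reaching policy trajectories. Their formal definition asks only for a predecessor of each non-initial state. Under that definition, we prove the theorem for envelopes with no cycle of the policy, and we show that it is false in general.

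## 1. Introduction

The width of a classical planning problem measures how many atoms must be tracked jointly for a pruned breadth-first search to find an optimal plan (Lipovetzky & Geffner, 2012). Such a search takes polynomial time when the width is bounded, and many benchmark domains have small width when the goal is a single atom.

Bonet and Geffner (2023) trace this phenomenon to general policies. Their main result, Theorem 26, concerns the set $OPT(T)$ of min-cost states for a set $T$ of atom tuples. It states that if $OPT(T)$ is a closed envelope of an optimal policy, then the width is at most the size of the largest tuple in $T$. To prove it, they modify the costs of goal states, order the states by the modified costs, and characterize the trajectories that respect this order. They then pass from policy envelopes to optimal envelopes, from these to cost-envelopes, and from cost-envelopes to admissible sets of tuples.

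In this work, we show that none of these constructions is needed. An optimal policy gets to each state that it visits by a shortest path, so each of its steps adds one to the cost. This is just what the definition of width asks for. The resulting proof has no lemmas, and it works under a weaker hypothesis that turns out to be necessary as well.

One point about the statement must be settled first. Bonet and Geffner describe closed envelopes in two ways. In the paragraph that introduces Theorem 26, they are unions of goal-reaching policy trajectories, and the proof relies on this description. In Definition 17, they are envelopes in which each non-initial state has a predecessor. We prove the theorem in full under the first description. The second agrees with the first exactly when the envelope contains no cycle of the policy. When cycles are allowed, the theorem fails by an unbounded margin, so no proof can cover that reading. All references to numbered statements of that paper are to its arXiv version of November 2023.

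We begin with the definitions of planning, width, and policies. We then prove the theorem and its converse, and compare the two descriptions of closed envelopes. A summary, limitations, and related work close the paper.

## 2. Planning

A planning problem $P$ has a finite set of atoms, and its states are sets of atoms. It specifies an initial state $s_0$, a goal, and deterministic actions of unit cost, as in STRIPS. A pair $(s,s')$ is a *transition* if some action applicable in $s$ leads to $s'$. A *tuple* is a set of atoms, and it is true in the states that contain it.

A *plan* for a state $s$, for a tuple $t$, or for $P$ is an action sequence applicable from $s_0$ that ends, respectively, in $s$, in a state where $t$ is true, or in a goal state. Shortest plans are *optimal*, and their lengths are written $\mathrm{cost}(s)$, $\mathrm{cost}(t)$, and $\mathrm{cost}(P)$. States and tuples that have a plan are *reachable*, and $P$ is *solvable* if it has a plan.

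**Definition 1** (Optimal states). For a reachable tuple $t$ and a set $T$ of such tuples,

$$OPT(t)=\{s : t\subseteq s,\ \mathrm{cost}(s)=\mathrm{cost}(t)\},\qquad OPT(T)=\bigcup_{t\in T}OPT(t).$$

Thus $OPT(t)$ is the set of states in which the optimal plans for $t$ end. We consider only reachable tuples. This loses nothing, since an unreachable tuple contributes no state and can be dropped.

## 3. Width

We use the set-based notion of width of Bonet and Geffner (2023), and write $\mathrm{size}(T)$ for the number of atoms in a largest tuple of $T$.

**Definition 2** (Admissibility). A set $T$ of reachable tuples is **admissible** for $P$ if

1. $T$ has a tuple that is true in $s_0$, and
2. for each optimal plan $\sigma$ for a tuple of $T$, either $\sigma$ is an optimal plan for $P$, or there is an action $a$ such that $\sigma,a$ is an optimal plan for another tuple of $T$.

**Definition 3** (Width). The **width** $w(P)$ is $0$ if $\mathrm{cost}(P)\le 1$, and $\infty$ if $P$ is not solvable. Otherwise, it is the least $\mathrm{size}(T)$ of an admissible set $T$. For a class $\mathcal Q$ of problems, $w(\mathcal Q)=\sup_{P\in\mathcal Q}w(P)$.

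## 4. General Policies

A *policy* $\pi$ for a class $\mathcal Q$ is a set of transitions between reachable states of the problems in $\mathcal Q$. We assume nothing about how it is represented.

**Definition 4** (Trajectories and optimality). Let $P$ be a problem in $\mathcal Q$.

1. A **$\pi$-transition** is a transition $(s,s')$ of $P$ that belongs to $\pi$ and where $s$ is not a goal state.
2. A **$\pi$-trajectory** is a state sequence that starts at $s_0$ and proceeds by $\pi$-transitions. It is **maximal** if its last state repeats an earlier one or has no outgoing $\pi$-transition.
3. The policy is **optimal** for $P$ if each maximal $\pi$-trajectory ends in a goal state after $\mathrm{cost}(P)$ steps. It is optimal for $\mathcal Q$ if it is so for each problem in $\mathcal Q$.

Since there are finitely many states, each $\pi$-trajectory is a prefix of a maximal one. In particular, a problem with an optimal policy is solvable.

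## 5. Envelopes

An envelope is a set of states within which a policy can always continue.

**Definition 5** (Envelopes). A set $E$ of reachable states is a **$\pi$-envelope** if $s_0\in E$ and each non-goal state of $E$ has a $\pi$-transition to a state of $E$. The envelope is

1. **closed** if it is the set of states visited by a non-empty set of goal-reaching $\pi$-trajectories,
2. **backward-closed** if each state of $E$ other than $s_0$ is entered by a $\pi$-transition from a state of $E$, and
3. **rooted** if each state of $E$ is the last state of some $\pi$-trajectory, which need not stay in $E$.

The first two conditions are the two descriptions given by Bonet and Geffner, who treat the names as synonyms. The third is all that our proof uses. Closed envelopes are rooted, as a prefix of a $\pi$-trajectory is a $\pi$-trajectory.

### 5.1 Optimal Policies Bound the Width

The main theorem and its complete proof follow.

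**Theorem 6** (Optimal policies and width). *Let $\pi$ be an optimal policy for a class $\mathcal Q$.*

1. *If $P\in\mathcal Q$ and $OPT(T)$ is a closed $\pi$-envelope in $P$, or just a rooted one, then $T$ is admissible and $w(P)\le\mathrm{size}(T)$.*
2. *If each $P\in\mathcal Q$ has such a set $T$ with $\mathrm{size}(T)\le k$, then $w(\mathcal Q)\le k$.*

*Proof.* Each $\pi$-trajectory is a prefix of a maximal one, which is a shortest path to the goal. Prefixes of shortest paths are shortest, so

$$\text{a $\pi$-trajectory that ends in $s$ has exactly $\mathrm{cost}(s)$ steps.}\tag{1}$$

As $s_0\in OPT(T)$, some tuple of $T$ is true in $s_0$. Now let $\sigma$ be an optimal plan for a tuple of $T$, and let $s$ be the state where it ends. Then $s\in OPT(T)$ and $|\sigma|=\mathrm{cost}(s)$. Some $\pi$-trajectory $\tau$ ends in $s$, and it has $|\sigma|$ steps by (1).

- If $s$ is a goal state, then $\tau$ is maximal. Hence $|\sigma|=\mathrm{cost}(P)$, and $\sigma$ is an optimal plan for $P$.
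- Otherwise, the envelope has a $\pi$-transition $(s,s')$, produced by an action $a$, with $s'\in OPT(t')$ for some $t'\in T$. Applying (1) to $\tau,s'$ gives $\mathrm{cost}(t')=\mathrm{cost}(s')=|\sigma|+1$. Hence $\sigma,a$ is an optimal plan for $t'$.

Thus $T$ is admissible, and both bounds follow from Definition 3. $\square$

The policy does not have to generate the plan $\sigma$. It only has to get to the same state, since the length of $\sigma$ and its final state determine whether it can be extended.

### 5.2 The Converse

The remaining results are not used in the proof above. The first shows that rooted envelopes capture admissibility exactly. For a solvable problem $P$, let $\pi^*$ be the policy made of all the transitions that occur along optimal plans for $P$.

**Theorem 7** (Admissibility and rooted envelopes). *Let $P$ be solvable. Then $\pi^*$ is optimal for $P$, and $T$ is admissible iff $OPT(T)$ is a rooted $\pi^*$-envelope. Hence, if $\mathrm{cost}(P)\ge2$, then $w(P)$ is the least $\mathrm{size}(T)$ for which $OPT(T)$ is a rooted envelope of some optimal policy for $P$.*

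*Proof.* The state reached after $i$ steps of an optimal plan has cost $i$, and only the last state is a goal state. So each $\pi^*$-transition adds one to the cost, and no $\pi^*$-trajectory repeats a state. The last state of a maximal $\pi^*$-trajectory lies on an optimal plan and has no outgoing $\pi^*$-transition. It is therefore a goal state of cost $\mathrm{cost}(P)$, and $\pi^*$ is optimal.

(⇐) This is Theorem 6 for the class $\{P\}$.

(⇒) A tuple of $T$ that is true in $s_0$ has cost $0$, so $s_0\in OPT(T)$. Let $s\in OPT(t)$ with $t\in T$, and let $\sigma$ be an optimal plan for $s$, and hence for $t$. Extend $\sigma$ repeatedly by condition 2 of Definition 2, until it becomes an optimal plan for $P$. This must happen, since each extension yields a costlier tuple of the finite set $T$. The states of the final plan form a $\pi^*$-trajectory through $s$. If $s$ is not a goal state, at least one extension was made, and the first one is a $\pi^*$-transition from $s$ into $OPT(T)$.

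The last claim follows from this equivalence and Theorem 6. $\square$

Closed envelopes would not give an exact bound, so the rooted form of Theorem 6 is strictly stronger than the closed form.

> **Example 1: Rooted versus closed envelopes**
>
> - Let $P$ have initial state $\{r\}$ and goal $g$. Four actions require and delete $r$, and add $\{u\}$, $\{p,q\}$, $\{p\}$, and $\{q\}$, respectively. Two more actions add $g$: one requires $u$, and the other requires both $p$ and $q$. The reachable goal states are $\{u,g\}$ and $\{p,q,g\}$, both of cost 2.
> - For $T=\{\{r\},\{u\},\{g\}\}$, the set $OPT(T)$ consists of $\{r\}$, $\{u\}$, and the two goal states. It is a rooted $\pi^*$-envelope, so $w(P)\le1$.
> - Suppose that $\mathrm{size}(T')\le1$ and that $OPT(T')$ is a closed envelope. It contains a goal state, so $\{g\}\in T'$. It then contains $\{p,q,g\}$, and hence $\{p,q\}$, which lies on every path to that state. This puts $\{p\}$ or $\{q\}$ in $T'$. But then the envelope contains the non-goal state $\{p\}$ or $\{q\}$, and neither has a successor.

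### 5.3 Backward-Closed Envelopes

A chain of predecessors need not lead back to the initial state, because it may run into a cycle. This is the only difference between the two descriptions of closed envelopes. Self-loops count as cycles below.

**Theorem 8** (Envelopes without cycles). *Let $\pi$ be optimal for $P$. A backward-closed $\pi$-envelope $E$ is closed iff it contains no cycle of $\pi$-transitions. Hence Theorem 6 holds for backward-closed envelopes without such cycles.*

*Proof.* (⇒) By (1), each $\pi$-transition from a state of $E$ adds one to the cost, so there is no cycle.

(⇐) From any $s\in E$, follow predecessors in $E$. No state repeats, so the walk stops, and it can only stop at $s_0$. In the same way, following successors in $E$ from $s$ leads to a goal state. The two walks form a goal-reaching $\pi$-trajectory through $s$ that stays in $E$. $\square$

Cycles are ruled out, for instance, if the policy is guaranteed to reach the goal from every state of $E$. Optimality alone does not rule them out, as it only constrains what the policy does when started at $s_0$.

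**Theorem 9** (Failure with cycles). *There are problems $P_2,P_3,\ldots$ over one STRIPS domain, a policy $\pi$ that is optimal for all of them, and sets $T_m$ of size 1, such that $OPT(T_m)$ is a backward-closed $\pi$-envelope in $P_m$ and yet $w(P_m)\ge m$.*

*Proof.* An agent walks along a one-way corridor and paints each cell that it enters. For each color $c\in\{red,green,blue\}$, there is a *move* schema that requires $at(x)$ and $next(x,y)$, deletes $at(x)$, and adds $at(y)$ and $c(y)$. Two *swap* schemas replace $green(x)$ by $blue(x)$ and vice versa, each requiring only the atom that it replaces. The problem $P_m$ has cells $0,\ldots,m$. Its initial atoms are $at(0)$ and $next(i-1,i)$ for $1\le i\le m$, and its goal is $\{red(1),\ldots,red(m)\}$.

The reachable states are given by a position $i$ and an arbitrary coloring of the cells $1,\ldots,i$. Such a state has cost $i$, since $i$ moves are both necessary and sufficient. Hence there is a single reachable goal state, and $\mathrm{cost}(P_m)=m$. Also, for $T_m=\{\{at(i)\}:0\le i\le m\}$, the set $OPT(T_m)$ consists of all the reachable states.

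Let $\pi$ move and paint red when no cell is green or blue, and let it make any swap otherwise. Its only maximal trajectory paints all the cells red in $m$ steps, so $\pi$ is optimal. Each non-goal state has a $\pi$-transition. Each state other than $s_0$ is entered by one: by a move if all its painted cells are red, and by a swap otherwise. So $OPT(T_m)$ is a backward-closed $\pi$-envelope.

Now let $T$ be any admissible set, and let $t$ be a tuple of maximum cost in $T$. The optimal plans for $t$ cannot be extended as in Definition 2, so they are all optimal plans for $P_m$. Hence $\mathrm{cost}(t)=m$, and $t$ is contained in the goal state. Suppose that $red(j)\notin t$ for some $1\le j\le m$. Then painting cell $j$ green and all the other cells red gives a plan for $t$ of length $m$. This plan is optimal for $t$ but does not solve $P_m$, a contradiction. So $t$ contains all $m$ goal atoms, and $w(P_m)\ge m$. $\square$

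## 6. Summary of Results and Meaning

- Theorem 6: if $OPT(T)$ is a closed or rooted envelope of an optimal policy, then $w(P)\le\mathrm{size}(T)$.
- Theorem 7: for solvable problems of cost at least 2, rooted envelopes attain the width exactly.
- Theorems 8 and 9: backward-closed envelopes give the bound if they contain no cycle of the policy, but not in general.

**Meaning.** The explanation of bounded width given by Bonet and Geffner stands, and it rests on two properties. The policy must reach each optimal state of the tuples, and from each such state that is not a goal it must be able to move to another one. The step in the proof of their Theorem 25 that obtains a trajectory from $s_0$ to an arbitrary state of the envelope uses the first property, which the predecessor condition alone does not supply.

## 7. Limitations

**Generality of the converse.** The policy $\pi^*$ is defined for one instance. Theorem 7 does not say that a class of bounded width has an optimal policy with a compact description, such as a fixed set of feature-based rules.

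**Scope.** The results concern the set-based width of Definition 3, with deterministic actions of unit cost. They do not address serializations or sketches. The discrepancy treated in Section 5.3 is one of the arXiv version of Bonet and Geffner (2023), and we make no claim about the wording of the journal version.

## 8. Related Work

**Width and general policies.** Width was introduced by Lipovetzky and Geffner (2012) in terms of chains of tuples. Admissible sets, envelopes, and Theorem 6 for closed envelopes are due to Bonet and Geffner (2023). Theirs is the only previous proof of that theorem that we know of, and it uses their Lemma 19 and Theorems 20, 22, 24, and 25. Theorem 7 is a counterpart of their Theorem 22, with an optimal policy in place of the cost relation.

**Earlier forms of the argument.** Fact (1) is the principle of optimality (Bellman, 1957), which Bonet and Geffner also use. The closest precursor of our proof is that of Theorem 11 in the long version of Bonet and Geffner (2021), which likewise extends an optimal plan by one policy step and compares lengths. That result concerns chains of feature valuations, assumes a Markovian policy with features that separate goals from non-goals, and relies on a separate theorem showing that the valuations are reached optimally.

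**Computing the width.** Song et al. (2026), Kaczmarczyk and Schierreich (2026), and Nguyen (2026) study the complexity of computing and approximating width. Lemma 3.1 of Nguyen shows that optimal plans for the tuples of an admissible set are prefixes of optimal plans for the problem. The repeated extension in the proof of Theorem 7 is the same argument, and it also appears in Bonet and Geffner (2023). The lower bound in Theorem 9 forces atoms into a tuple by means of competing states, a technique that Nguyen develops in general. The choice among $\{p,q\}$, $\{p\}$, and $\{q\}$ in Example 1 appears in examples of both Nguyen and of Kaczmarczyk and Schierreich.

## 9. Conclusions

We have derived the bound on width from optimal policies directly from the definitions, without modified costs, cost-envelopes, or optimal envelopes. The proof shows that the relevant property of the envelope is that the policy reaches all its states. With this property, the bound is exact for solvable problems of cost at least 2. With the predecessor condition alone, it can fail.

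## References

Bellman, R. (1957). *Dynamic Programming*. Princeton University Press.

Bonet, B., & Geffner, H. (2021). General policies, representations, and planning width. In *Proc. AAAI*. Long version: General policies, serializations, and planning width, arXiv:2012.08033.

Bonet, B., & Geffner, H. (2023). General policies, subgoal structure, and planning width. arXiv:2311.05490. Journal version in *Journal of Artificial Intelligence Research*, 80, 2024.

Kaczmarczyk, A., & Schierreich, Š. (2026). Computing, or even approximating, planning width is hard, really. arXiv:2612.25088.

Lipovetzky, N., & Geffner, H. (2012). Width and serialization of classical planning problems. In *Proc. ECAI*.

Nguyen, V. B. (2026). Planning width is hard to approximate even given the unique optimal plan. arXiv:2611.25484.

Song, J., Umboh, S. W., Helmert, M., Lipovetzky, N., & Sardiña, S. (2026). Computing planning width: How hard is it, really? In *Proc. ICAPS*.
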